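\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\hE}{\hat E}

\title{Efficient learning of the $Q$-matrix\\ in every identifiable DINA model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three combinatorial conditions are known to be necessary and sufficient for
the joint identifiability of the $Q$-matrix, the item parameters and a
positive attribute distribution in the DINA model. We prove that the same
conditions suffice for efficient learning. We construct an estimator that
uses $O(Nm^4+N^2m^3)$ operations for $N$ subjects and $m$ items, and that
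recovers the number of attributes and the $Q$-matrix. The slipping and
guessing probabilities are unknown, and the attributes may be arbitrarily
dependent. When the item discriminations are bounded below, it suffices that
$N$ exceed $\log m$ times a fixed power of the reciprocal of the smallest
profile probability. In the worst case, every estimator needs the first
power. Under an additional condition on nested columns of $Q$, margins of
four items suffice and the cost is $O(Nm^4)$.
\end{abstract}

\section{Introduction}\label{SecIntro}

A diagnostic test is interpreted through its $Q$-matrix \cite{Tatsuoka}, the
binary array that records which of $k$ attributes each of $m$ items calls
for. In the DINA model \cite{JS}, a subject is able to solve an item when
none of its attributes is missing, and the response departs from this ability
by slipping or by guessing. Liu, Xu and Ying \cite{LXY} proved that the
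$Q$-matrix of this model can be learned from the responses alone. They took
$k$ and the guessing probabilities as known, and their estimator minimizes a
distance over all $2^{mk}$ binary matrices. They asked how to treat unknown
guessing, how to estimate $k$, how the sample size must grow with $m$ and $k$,
and how to compute the estimator efficiently.

The identifiability theory has since become sharp. After the work in
\cite{CLXY,XS,GX19}, Gu and Xu \cite{GX21} showed that $Q$, the item
parameters and a positive attribute distribution are jointly identifiable if
and only if three conditions hold. The matrix must contain an identity block,
each attribute must be required by at least three items, and the columns
must be distinct outside the identity block. As few as
$k+\lceil\log_2k\rceil+1$ items can suffice. Lin and Xu \cite{LX}
recently gave conditions that identify $Q$ without an identity block.

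Much less is known about computation. Hill climbing \cite{LXY12}, penalized
likelihood \cite{CLXY,XS} and Markov chain sampling \cite{CCCD} search a
nonconvex space, with no proved bound on the time needed to reach the right
matrix. Arguments based on tensor decompositions \cite{AMR,LG} use two
disjoint groups of items, each of which separates all attribute profiles.
Provable methods for the related noisy-or networks assume independent causes
\cite{JHS} or known anchor variables \cite{HHS}. To our knowledge, no
estimator has been shown both to work throughout the class of \cite{GX21} and
to run in time polynomial in $m$ and $2^k$, that is, in the number of model
parameters.

There are three obstacles. First, the guessing probabilities enter every
moment equation, and the proofs of identifiability use them to transform the
equations before they have been found. Second, an item that alone measures
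an attribute can imitate an item that combines other attributes, because
dependence among attributes can imitate a logical implication between items.
Third, moments that involve all the items cannot be estimated when the test
is long, and the informative items are not known in advance.

The purpose of this paper is to show that every identifiable DINA model is
nevertheless efficiently learnable. The main theorem,
Theorem~\ref{ThmMain}, gives one estimator that has no tuning input and runs
in time polynomial in the size of the data. For a fixed lower bound on the
item discriminations, it recovers $k$ and $Q$ from
$p_{\min}^{-O(1)}\log m$ subjects, where $p_{\min}$ is the smallest profile
probability. Order $p_{\min}^{-1}\log m$ is necessary in the worst case. The
rows of $Q$ need not be sparse.

The first idea in the proof is an extremal description of the guessing
probability. Weight each subject by $R_j-u$, where $R_j$ is the response to
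item $j$. As long as $u$ is below the guessing probability, this gives a
positive measure on attribute profiles, under which every other item is
correlated with some third item. For all but at most $k$ items $j$, the
guessing probability is the first $u$ at which this fails. The second idea
is a test that exposes the exceptional items without estimating their
guessing probabilities.

Several ingredients come from earlier work. Centering responses at the
guessing probabilities is the row transformation of the $T$-matrix in
\cite{LXY}. Determinantal equations for latent class parameters go back at
least to Anderson \cite{Anderson}, and noise rates are described as extreme
points of a positivity constraint in \cite{SBH}. The order on items that we
estimate is the surmise relation of knowledge space theory \cite{DF}. Our use
of distinct columns follows \cite{GX19}, and we use a bounded search tree in
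the sense of \cite{DoF}.

Section~\ref{SecBasic} specifies the model and treats an estimator based on
margins of four items. Section~\ref{SecGen} covers all identifiable models.
Section~\ref{SecDim} removes the tuning inputs and gives the lower bound.
Section~\ref{SecDis} is a discussion. The theorems are proved in
Section~\ref{SecProof}, and two propositions are proved in the Appendix.

\section{Model specifications and basic results}\label{SecBasic}

\subsection{Basic model specifications}

\textit{Attributes}: a subject has an unobserved profile
$\mathbf A=(A_1,\ldots,A_k)\in\{0,1\}^k$, drawn from an unknown distribution
$\mathbf p=(p_{\mathbf A})$. We write $\mathbf A\supseteq J$ if $A_a=1$ for
all $a\in J$.

\textit{$Q$-matrix}: row $i$ of the $m\times k$ binary matrix $Q$ is
identified with a nonempty set $q_i$ of attributes. For a set $S$ of items,
$q(S)=\bigcup_{i\in S}q_i$. Item $i$ is \emph{pure} if $|q_i|=1$ and
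\emph{composite} otherwise. We write $Q\sim Q'$ if the two matrices have the
same number of columns and agree after a permutation of columns.

\textit{Responses}: let $\xi_i=\mathbf 1(\mathbf A\supseteq q_i)$. Given
$\mathbf A$, the responses $R_1,\ldots,R_m$ are independent Bernoulli
variables with means
\begin{equation}\label{model}
\theta_i=g_i+\delta_i\xi_i,\qquad \delta_i=c_i-g_i,\qquad 0\le g_i<c_i\le1 .
\end{equation}
Here $g_i$ is the guessing probability, $1-c_i$ is the slipping probability
and $\delta_i$ is the discrimination.

We observe the responses of $N$ independent subjects. The quantities $k$, $Q$,
$c$, $g$ and $\mathbf p$ are all unknown. The symbol $\hE$ denotes the sample
average. We put $R_T=\prod_{t\in T}R_t$ and
$\theta_T=\prod_{t\in T}\theta_t$, with empty products equal to one. Running
times count arithmetic operations and comparisons.

\subsection{Estimation of $Q$-matrix}\label{SecEst}

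Fix a tolerance $\eps\in(0,1)$, and let $\mathcal G$ be the set of multiples
of $\eps$ in $[0,1]$.

\subsubsection*{Centering values}
For distinct items $j,i,t$ and $u\in\mathcal G$, put $w=R_j-u$ and
\[
\hat\Gamma_j(u;i,t)=\hE[w]\,\hE[wR_iR_t]-\hE[wR_i]\,\hE[wR_t].
\]
This is an unnormalized covariance of $R_i$ and $R_t$ under the weight $w$.
Let $U_j$ be the set of $u\in\mathcal G$ such that
\begin{equation}\label{center}
\min_{i\ne j}\ \max_{t\notin\{i,j\}}|\hat\Gamma_j(u;i,t)|\le12\eps ,
\end{equation}
and let $u_j$ be the smallest element of $U_j\cup\{\hE R_j\}$.

\subsubsection*{Implications between items}
If $q_i\subseteq q_j$, then $(\theta_j-g_j)(c_i-\theta_i)$ vanishes
identically. Accordingly, let $F_j$ consist of $j$ and of the items $i\ne j$
for which some $v\in\mathcal G$ satisfies
\begin{equation}\label{arc}
\bigl|\hE[(R_j-u_j)(v-R_i)R_T]\bigr|\le\sqrt\eps
\qquad\text{for all $T$ with $|T|\le2$ and $i,j\notin T$.}
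\end{equation}
If $i\in F_j$ for some $j\neq i$, let $v_i$ be any value $v$ obtained in this
way. Otherwise $v_i$ is undefined.

\subsubsection*{The four-item estimator}
For a set $P$ of items, let $Q[P]$ be the following matrix with columns
indexed by $P$. Its $i$th row is the indicator of $\{i\}$ if $i\in P$, and the
indicator of $P\cap F_i$ if $i\notin P$.

For each set that is minimal under inclusion among $F_1,\ldots,F_m$, choose
one item $j$ for which $F_j$ is that set. Let $P_0$ be the set of chosen
items, and define $\hat Q_0=Q[P_0]$. Only sample moments of order at most four
are used, and the cost is $O((N+1/\eps)m^4)$.

\subsection{Example}\label{SecEx}

Take two positively correlated attributes, with all four profiles present,
and
\[
q_1=\{1\},\qquad q_2=q_3=\{2\},\qquad q_4=q_5=\{1,2\}.
\]
For illustration, replace sample moments by population moments and
tolerances by zero. Then $u_j=g_j$ for $j\ge2$, and
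\[
F_2=F_3=\{2,3\},\qquad F_4=F_5=\{1,\ldots,5\},
\]
as they should be.

Item 1 behaves differently. When $A_2=0$, the means
$\theta_2,\ldots,\theta_5$ are constant. Hence, for $u=E[\theta_1\mid A_2=0]$,
the product $(R_1-u)(c_2-R_2)$ is orthogonal to every function of the other
responses. One finds $u_1=u>g_1$ and $F_1=\{1,2,3\}$. Item 1 appears to
require attribute 2, and $\hat Q_0$ has only one column. Using larger sets $T$
in \eqref{arc} would not help.

There is, however, a way to expose the error. The weight $R_3-g_3$ restricts
attention to subjects with $A_2=1$, and
\[
E[(R_3-g_3)(c_2-R_2)]=0,\qquad
E[(R_3-g_3)(c_1-R_1)]=\delta_3\delta_1p_{01}>0 .
\]
Thus item 1 needs something besides attribute 2. Section~\ref{SecGen} turns
this observation into a general procedure.

\subsection{Basic results}

The following conditions will be used. The numbers $\delta,\pi\in(0,1]$
measure the strength of the signal.
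\begin{itemize}
\item[C1] Every attribute has a pure item.
\end{itemize}
Under C1 we number the items, for the analysis only, so that $q_a=\{a\}$ for
$a\le k$. We put
\[
H_a=\{i>k: a\in q_i\},\qquad a=1,\ldots,k.
\]
\begin{itemize}
\item[C2] $|H_a|\ge2$ for every $a$.
\item[C3] The sets $H_1,\ldots,H_k$ are distinct.
\item[C4] $\delta_i\ge\delta$ for every $i$.
\item[C5$(s)$] For every set $S$ of at most $s$ items, possibly empty,
$\Pr(\mathbf A\supseteq q(S))\ge\pi$, and
\[
\Pr(\mathbf A\supseteq q(S),\ A_a=0)\ge\pi\qquad\text{for all }a\notin q(S).
\]
\item[C6] Whenever $a\ne b$ and $H_a\subseteq H_b$, there is an attribute
$t\notin\{a,b\}$ with $|\mathrm{Cov}(A_a,A_t\mid A_b=0)|\ge\pi$.
\end{itemize}

Theorem 1 of \cite{GX21} states that, for a given $k$ and with all
$p_{\mathbf A}>0$, conditions C1--C3 are necessary and sufficient for
$(Q,c,g,\mathbf p)$ to be identifiable at every parameter value, up to
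relabeling the attributes. This is what we mean by an \emph{identifiable} DINA
model. Our proofs do not use that theorem.

\begin{theorem}\label{ThmFour}
Assume \textup{C1, C2, C4, C5$(2)$} and \textup{C6}. If
$\eps\le(\delta\pi/4)^{12}$, then
\[
\Pr(\hat Q_0\sim Q)\ge1-2m^4\exp(-2N\eps^2).
\]
\end{theorem}

\begin{remark}
Condition C5$(s)$ holds for every $s$ if $\pi$ is the smallest probability
among the $k+1$ profiles that lack at most one attribute. The other profiles
may be absent. In Theorem~\ref{ThmFour}, a sample of size
$(4/(\delta\pi))^{O(1)}\log m$ suffices. This size depends on $k$ and on the
row sizes of $Q$ only through $\pi$.
\end{remark}

\begin{remark}
Condition C6 is vacuous if none of the sets $H_a$ is contained in another.
For $k\ge3$ and any $Q$, it holds with some $\pi>0$ for almost every
$\mathbf p$. For $k\geq3$ it also holds, with some $\pi>0$, in higher-order
models \cite{TD} in which the attributes are independent given a nondegenerate
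scalar trait and the mastery probabilities are strictly increasing functions
of the trait with values in $(0,1)$. Indeed, the covariance in C6 is then a
covariance of two strictly increasing functions of a nondegenerate variable.
\end{remark}

\section{DINA model under the identifiability conditions}\label{SecGen}

\subsection{Selection of the pure items}\label{SecSel}

We now replace C6 by C3. The quantities $u_j$, $F_j$ and $v_i$ are those of
Section~\ref{SecEst}. Let $\bar k\le m$ be an upper bound on $k$, and put
$\tau=\eps^{1/6}$. For disjoint sets of items $S$ and $T$, with $v_i$ defined
for $i\in T$, let
\[
Z(S,T)=\hE\Bigl[\prod_{y\in S}(R_y-u_y)\prod_{i\in T}(v_i-R_i)\Bigr].
\]

Call two items $i,j$ equivalent if $F_i=F_j$, and call the equivalence classes
\emph{blocks}. Start with $P=\varnothing$ and process the blocks in
nondecreasing order of $|F_j|$. Let $C$ be the current block, let $F$ be the
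common value of $F_j$ on $C$, and put $B=P\cap F$. If $B=\varnothing$, add one
member of $C$ to $P$. If $|B|>\bar k$, add nothing. Otherwise, carry out the
next two steps for each $j\in C$ such that $v_j$ is defined.

\subsubsection*{Search}
For $b\in B$ let
\[
Y_b=\{y\notin P: b\in F_y,\ j\notin F_y\}.
\]
Visit the elements $b$ of $B$ in turn, keeping one list of rejected items for
the whole run. At $b$, take the first item of $Y_b$ that has not been
rejected; the run fails if there is none. Now branch in two ways. Either
accept the item and move to the next $b$, or reject it and stay at $b$. A run
may make at most $\bar k$ rejections. Let $\mathcal S_j$ be the collection of
sets of accepted items over all completed runs.

A run is a word with at most $|B|$ acceptances and at most $\bar k$
rejections, and no run is a prefix of another. So there are at most
$\binom{\bar k+|B|}{|B|}$ runs. Every $S\in\mathcal S_j$ is disjoint from
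$B\cup C$ and has at most $|B|$ elements.

\subsubsection*{Test}
If $C=\{j\}$, say that $j$ \emph{passes} if some $S\in\mathcal S_j$ satisfies
\begin{equation}\label{testI}
\max_{\varnothing\ne T\subseteq B}|Z(S,T)|\le\tau^2
\qquad\text{and}\qquad |Z(S,\{j\})|>\tau .
\end{equation}
If $|C|\ge2$, say that $j$ passes if some $S\in\mathcal S_j$ and
$i\in C\setminus\{j\}$ satisfy
\begin{equation}\label{testII}
|Z(S\cup\{j\},\{i\})|>\tau .
\end{equation}
The values $v_b$ and $v_i$ needed here are defined, since $b$ and $i$ belong
to $F_j\setminus\{j\}$. If some member of $C$ passes, add the first such
member to $P$.

\medskip
When all blocks have been processed, define $\hat Q=Q[P]$.

\subsection{Consistency and running time}

\begin{theorem}\label{ThmGen}
Assume \textup{C1--C4} and \textup{C5$(d)$}, where $d\ge2$ is an integer with
$|q_i|\le d$ for all $i$. If $\bar k\ge k$ and
\begin{equation}\label{epsd}
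\eps\le\bigl((\delta/4)^d\pi\bigr)^{12},
\end{equation}
then, with probability at least $1-2m^{2d}\exp(-2N\eps^2)$, we have
$\hat Q\sim Q$ and the number of operations is
\begin{equation}\label{time}
O\Bigl((N+1/\eps)m^4+Nm^32^d\binom{\bar k+d}{d}\Bigr).
\end{equation}
On every data set, the number of operations is
$O((N+1/\eps)m^4+Nm^38^{\bar k})$.
\end{theorem}

\begin{remark}
The choice $d=\max(k,2)$ places no restriction on $Q$. At the other extreme,
if $d$, $\delta$ and $\pi$ are fixed, one can take $\bar k=m$. Then $O(\log m)$
subjects and time polynomial in $m$ suffice, however large $k$ is.
\end{remark}

\begin{remark}
The proof uses only that the sample moments of order at most $2d$ are within
$\eps$ of those of the model. In the language of \cite{LXY}, the $T$-matrix
may be truncated at combinations of $2d$ items. For the same reason, a
fraction $\eps/2$ of the subjects may be altered arbitrarily, provided that
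$\eps$ is replaced by $\eps/2$ in the probability bound.
\end{remark}

\section{Extension to the situation with no tuning information}\label{SecDim}

\subsection{Consistency result}

The inputs $\eps$ and $\bar k$ can be chosen from the dimensions of the data
alone. For $m\ge3$ and $N>\log m$, let $\hat Q_*$ be the estimator $\hat Q$
with
\[
\eps=\Bigl(\frac{\log m}{N}\Bigr)^{1/3},\qquad
\bar k=\min\bigl\{m,\lfloor\tfrac13\log_2N\rfloor\bigr\}.
\]

\begin{theorem}\label{ThmMain}
The estimator $\hat Q_*$ is computed in $O(Nm^4+N^2m^3)$ operations on every
data set. Suppose that $k\ge2$, that \textup{C1--C4} hold and that
$p_{\min}=\min_{\mathbf A}p_{\mathbf A}>0$. If
\[
N\ge p_{\min}^{-36\log_2(8/\delta)}\log m,
\]
then
\[
\Pr(\hat Q_*\nsim Q)\le\exp\bigl(-N^{1/3}(\log m)^{2/3}\bigr).
\]
In particular, $\hat Q_*$ is consistent for both $k$ and $Q$ in every
identifiable DINA model with at least two attributes.
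\end{theorem}

\begin{remark}
Once $Q$ is known, the other parameters follow from ratios of moments.
Proposition~\ref{PropG} below shows that $u_y$ is consistent for $g_y$ when
$y>k$. Write $h_S=\prod_{y\in S}(R_y-g_y)$. For any item $i$, condition C2
gives a set $S\subseteq\{k+1,\ldots,m\}\setminus\{i\}$ with
$q(S)\supseteq q_i$, and then $c_i=E[R_ih_S]/E[h_S]$.

Next treat the items $j\le k$ in nondecreasing order of $|H_j|$. Fix
$l\in H_j$. For each $b\in q_l\setminus\{j\}$, put into $S$ an item of
$H_b\setminus H_j$ if there is one. Otherwise $H_b\subsetneq H_j$, so $g_b$ is
already known, and we put item $b$ into $S$. Then
\[
g_j=\frac{E[R_j(c_l-R_l)h_S]}{E[(c_l-R_l)h_S]} .
\]
Finally, $p_{\mathbf A}$ is the mean of
$\prod_{a:A_a=1}\{(R_a-g_a)/\delta_a\}\prod_{a:A_a=0}\{(c_a-R_a)/\delta_a\}$.
All denominators are positive, so the sample versions are consistent.
\end{remark}

\subsection{A lower bound on the sample size}

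\begin{theorem}\label{ThmLow}
Let $k\ge2$, $m\ge3k+4$ and $\delta\le1/2$. Put $c_i=(1+\delta)/2$ and
$g_i=(1-\delta)/2$ for all $i$, and let $\mathbf p$ be a positive distribution
with $p_{01\ldots1}=p_{\min}$. Suppose that an estimator, which may depend on
$k$, $c$, $g$ and $\mathbf p$, recovers every $m\times k$ matrix satisfying
\textup{C1--C3} up to $\sim$ with probability at least $3/4$. Then
\[
N\ge\frac{\log(m-3k)}{16\,\delta^2p_{\min}} .
\]
\end{theorem}

\begin{remark}
Since $p_{\min}\le2^{-k}$, the sample size in Theorem~\ref{ThmMain} is
exponential in $k$. Theorem~\ref{ThmLow} shows that this is unavoidable
without further assumptions. For fixed $\delta$, the sample size in
Theorem~\ref{ThmMain} is polynomial in the lower bound. At that sample size,
the running time is polynomial in the time that any successful estimator
needs just to read its data.
\end{remark}

\section{Discussion}\label{SecDis}

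The conditions that make the DINA model identifiable also make its $Q$-matrix
computable. Knowledge of the guessing probabilities, of the pure items or of
the number of attributes is not needed. By the duality in \cite{CLXY}, the
results apply to the DINO model after responses and attributes are
complemented.

Several questions remain. First, the exponents in our sample sizes are large
and have not been optimized. The theorems establish polynomial bounds, and
they should not be read as practical advice on thresholds. A sharp minimax
rate is open.

Second, when $d$ grows slowly and $k$ is much larger, the binomial factor in
\eqref{time} need not be polynomial in the size of the data. We do not know
whether it can be replaced by $2^{O(d)}$ when C6 fails.

Third, $Q$ alone can be identifiable when the full parameter is not, even
without pure items \cite{LX}. Theorem~\ref{ThmFour} covers some such models,
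since it does not use C3. All our upper bounds use C1, however. Efficient
learning without pure items and with unknown guessing seems to need a
different idea.

\section{Proofs of the theorems}\label{SecProof}

\subsection{Several propositions and lemmas}

Let $\mathcal E_r$ be the event that $|\hE R_T-ER_T|\le\eps$ for all
$|T|\le r$. There are at most $m^r$ nonempty sets of this size, so
Hoeffding's inequality gives
\begin{equation}\label{hoeff}
\Pr(\mathcal E_r)\ge1-2m^r\exp(-2N\eps^2).
\end{equation}
Apart from Theorem~\ref{ThmLow}, everything below is deterministic on this
event.

\begin{lemma}\label{LemMom}
Let $f$ be a product of at most $r$ factors belonging to distinct items.
Suppose that $n$ factors have the form $\pm(R_i-x_i)$ with $x_i\in[0,1]$ and
that the others have the form $R_i$. Then $Ef$ is unchanged when each $R_i$
is replaced by $\theta_i$. Moving one $x_i$ within $[0,1]$ by a distance $s$
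changes $Ef$ by at most $s$. On $\mathcal E_r$ we have
$|\hE f-Ef|\le2^n\eps$, simultaneously for all choices of the $x_i$.
\end{lemma}

\begin{proof}
The first claim is conditional independence. The second holds because every
factor lies in $[-1,1]$. For the third, expand $f$ into $2^n$ monomials with
coefficients in $[-1,1]$.
\end{proof}

Because the last bound is simultaneous, the data-dependent numbers $u_j$ and
$v_i$ may be substituted for the $x_i$. They are treated as constants inside
$E$.

For functions $w,X,Y$ of $\mathbf A$, define
\[
\Gamma(w;X,Y)=E[w]E[wXY]-E[wX]E[wY].
\]
This is bilinear in $(X,Y)$, and it does not change when a constant is added
to $X$ or $Y$. Call items $i$ and $t$ \emph{comparable} if $q_i\subseteq q_t$
or $q_t\subseteq q_i$.

\begin{lemma}\label{LemDet}
If $i$ and $t$ are comparable, then
\[
\Gamma(w;\theta_i,\theta_t)=\delta_i\delta_t\,E[w\xi_i\xi_t]\,
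E[w(1-\xi_i)(1-\xi_t)].
\]
\end{lemma}

\begin{proof}
Put $n_{xy}=E[w\mathbf 1(\xi_i=x,\xi_t=y)]$. Then
$\Gamma(w;\xi_i,\xi_t)=n_{11}n_{00}-n_{10}n_{01}$. By comparability, one of
$n_{10}$ and $n_{01}$ is zero.
\end{proof}

Call item $j$ \emph{solitary} if there is no item $i\ne j$ with
$q_i\subseteq q_j$. Under C1, this means that $j\le k$ and that $j$ is the
only pure item for attribute $j$. In particular, there are at most $k$
solitary items, and no item in any $H_a$ is solitary.

\begin{proposition}\label{PropG}
Assume \textup{C1, C2, C4, C5$(2)$} and $\eps\le(\delta\pi/4)^{12}$. On
$\mathcal E_4$, every item satisfies $c_j-u_j\ge\delta\pi/2$, and every item
that is not solitary satisfies
\[
0\le g_j-u_j\le\sqrt\eps/2 .
\]
\end{proposition}

\begin{proof}
By C4 and C5$(2)$, we have $g_j+\delta\pi\le ER_j\le c_j-\delta\pi$. Hence
$g_j\le\hE R_j\le c_j-\delta\pi/2$, which gives the first claim.

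Each of the four factors in $\hat\Gamma_j$ lies in $[-1,1]$ and is within
$2\eps$ of its population value. Therefore
\begin{equation}\label{gam}
|\hat\Gamma_j(u;i,t)-\Gamma(\theta_j-u;\theta_i,\theta_t)|\le8\eps .
\end{equation}
Let $j$ be nonsolitary, and choose $i\ne j$ with $q_i\subseteq q_j$. Since
$\theta_i=c_i$ wherever $\theta_j\neq g_j$, we have
$\Gamma(\theta_j-g_j;\theta_i,\theta_t)=0$ for every $t$. Replacing $g_j$ by
the grid point $u\in(g_j-\eps,g_j]$ changes this quantity by at most $4\eps$.
By \eqref{gam}, this grid point belongs to $U_j$. Thus $u_j\le g_j$.

Now let $u\in U_j$ with $s=g_j-u>0$, and let $i$ attain the minimum in
\eqref{center}. At least two other items are comparable with $i$. This
follows from C2 if $i$ is pure, and from C1 if $i$ is composite. Choose one of
them, $t$, different from $j$. The weight $w=\theta_j-u=\delta_j\xi_j+s$
satisfies
\[
E[w\xi_i\xi_t]\ge\delta\pi,\qquad E[w(1-\xi_i)(1-\xi_t)]\ge s\pi .
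\]
For the first bound, apply C5$(2)$ to $j$ and to whichever of $i,t$ has the
larger row. For the second, use the event $A_b=0$ with $b\in q_i\cap q_t$.
Lemma~\ref{LemDet}, \eqref{center} and \eqref{gam} give
$\delta^3\pi^2s\le20\eps$. Hence $s\le\sqrt\eps/2$.
\end{proof}

The next proposition says that $F_j$ is exact unless $j$ is solitary, and it
limits the errors that can occur when $j$ is solitary. Put
\begin{equation}\label{eta}
\eta=\frac{8\sqrt\eps}{(\delta\pi)^2},\qquad\text{so that}\qquad
\eta\le\frac{(\delta\pi)^4}{512}\quad\text{when }\eps\le(\delta\pi/4)^{12}.
\end{equation}

\begin{proposition}\label{PropF}
Under the assumptions of Proposition~\ref{PropG}, the following hold on
$\mathcal E_4$.
\begin{itemize}
\item[\textup{(a)}] If $j$ is not solitary, then $F_j=\{i:q_i\subseteq q_j\}$.
\item[\textup{(b)}] If $j$ is solitary and $i\in F_j$, then
$q_i\subseteq q_l$ for every $l\in H_j$.
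\item[\textup{(c)}] If $i\in F_j\setminus\{j\}$, then every $v\in\mathcal G$
satisfying \eqref{arc} has $|v-c_i|\le\eta$. Moreover,
\[
|E[(\theta_j-u_j)(c_i-\theta_i)\theta_T]|\le2\eta
\qquad\text{whenever $|T|\le2$ and $i,j\notin T$.}
\]
\end{itemize}
\end{proposition}

The last proposition describes the selection procedure of
Section~\ref{SecSel}.

\begin{proposition}\label{PropP}
Under the assumptions of Theorem~\ref{ThmGen}, the following hold on
$\mathcal E_{2d}$. The final set $P$ consists of exactly one pure item for
each attribute, and $|B|\le d$ for every block.
\end{proposition}

Propositions~\ref{PropF} and~\ref{PropP} are proved in the Appendix.

\subsection{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{ThmFour}]
Work on $\mathcal E_4$. We first show that $F_j=\{j\}$ for every solitary
$j$. Suppose instead that $i\in F_j\setminus\{j\}$. Since $j$ is solitary,
$q_i$ contains an attribute $b\ne j$. By Proposition~\ref{PropF}(b),
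$H_j\subseteq H_b$. Let $t\notin\{j,b\}$ be the attribute supplied by C6.

If $i$ is pure, then $c_i-\theta_i=\delta_i(1-A_b)$, and $i\ne t$. If $i$ is
composite, then $i\notin\{b,t\}$ and
\[
(c_i-\theta_i)(c_b-\theta_b)=\delta_i\delta_b(1-A_b).
\]
Also $\theta_t-g_t=\delta_tA_t$. In both cases, expanding the additional
factors into at most four monomials and applying Proposition~\ref{PropF}(c)
gives
\[
|E[(\theta_j-u_j)(1-A_b)]|\le\frac{8\eta}{\delta^3},\qquad
|E[(\theta_j-u_j)(1-A_b)A_t]|\le\frac{8\eta}{\delta^3}.
\]
It follows that
\[
\delta_j|\Gamma(1-A_b;A_j,A_t)|=|\Gamma(1-A_b;\theta_j-u_j,A_t)|
\le\frac{16\eta}{\delta^3}\le\frac{\delta\pi^4}{32}.
\]
On the other hand,
\[
|\Gamma(1-A_b;A_j,A_t)|=\Pr(A_b=0)^2\,|\mathrm{Cov}(A_j,A_t\mid A_b=0)|\ge\pi^3 ,
\]
which is a contradiction.

Together with Proposition~\ref{PropF}(a), this shows that
$F_j=\{i:q_i\subseteq q_j\}$ for all $j$. By C1, the minimal such sets are the
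sets of pure items of the $k$ attributes. So $P_0$ has one pure item for each
attribute, and $Q[P_0]\sim Q$. The theorem follows from \eqref{hoeff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGen}]
Work on $\mathcal E_{2d}$. By Proposition~\ref{PropP}, $P$ consists of one
pure item for each attribute. In particular, it contains every solitary item,
and the rows of $Q[P]$ indexed by $P$ are correct. The other rows are correct
by Proposition~\ref{PropF}(a). Thus $\hat Q\sim Q$, and \eqref{hoeff} gives
the probability bound.

For each item $j$, the search has at most $\binom{\bar k+|B|}{|B|}$ runs. A
run is generated in $O(m^2)$ operations. It requires at most $2^{|B|}+m$
values of $Z$, each of which costs $O(Nm)$. Summing over $j$ and using
$|B|\le d$ gives \eqref{time}. On an arbitrary data set, the search is made
only when $|B|\le\bar k$, and
$2^{\bar k}\binom{2\bar k}{\bar k}\le8^{\bar k}$.
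\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMain}]
We have $1/\eps\le N$ and $8^{\bar k}\le N$, so the running time follows from
the last part of Theorem~\ref{ThmGen}.

Apply that theorem with $d=k$ and $\pi=p_{\min}$. Since $p_{\min}\le2^{-k}$,
we have $(\delta/4)^k\ge p_{\min}^{\log_2(4/\delta)}$. Hence
\[
\eps\le p_{\min}^{12\log_2(8/\delta)}\le\bigl((\delta/4)^kp_{\min}\bigr)^{12},
\]
which is \eqref{epsd}. The assumption on $N$ also gives $\bar k\ge k$ and
$1/\eps\ge2k+1$. Because $N\eps^2=(\log m)/\eps$, the probability of error is
at most
\[
2m^{2k-2/\eps}\le m^{-1/\eps}=\exp\bigl(-N^{1/3}(\log m)^{2/3}\bigr).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLow}]
Put $M=m-3k\ge4$. Let $Q^{(0)}$ consist of three identity blocks and $M$ rows
of ones. For $1\le t\le M$, obtain $Q^{(t)}$ by deleting attribute 1 from the
$t$th row of ones. These matrices satisfy C1--C3. They are pairwise
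inequivalent, because their vectors of row sums differ.

Let $P_t$ be the distribution of the responses of one subject under
$Q^{(t)}$. Given $\mathbf A$, the models $t$ and $0$ differ only when
$\mathbf A=(0,1,\ldots,1)$, and then only in one item. By convexity of the
Kullback--Leibler divergence,
\[
\mathrm{KL}(P_t\,\|\,P_0)\le p_{\min}\,\delta\log\frac{1+\delta}{1-\delta}
\le4\delta^2p_{\min}.
\]
If $t$ is uniform on $\{1,\ldots,M\}$, the mutual information between $t$ and
the data is therefore at most $4N\delta^2p_{\min}$. Fano's inequality gives
\[
\tfrac34\log M\le4N\delta^2p_{\min}+\log2 .
\]
The conclusion follows because $\log2\le\frac12\log M$.
\end{proof}

\appendix
\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Proposition~\ref{PropF}]
Suppose first that $i\ne j$ and $q_i\subseteq q_j$, so that $j$ is not
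solitary. Take $v\in\mathcal G$ within $\eps$ of $c_i$. Since
$(\theta_j-g_j)(c_i-\theta_i)=0$, Lemma~\ref{LemMom} and
Proposition~\ref{PropG} bound the left side of \eqref{arc} by
$4\eps+\sqrt\eps/2+\eps\le\sqrt\eps$. Thus $i\in F_j$.

Conversely, let $i\ne j$ and $v\in\mathcal G$ satisfy \eqref{arc}. By
Lemma~\ref{LemMom},
\begin{equation}\label{pop}
|E[(\theta_j-u_j)(v-\theta_i)\theta_T]|\le\sqrt\eps+4\eps\le\tfrac32\sqrt\eps
\end{equation}
for all $T$ allowed in \eqref{arc}. If $j$ is not solitary, put $l=j$. If $j$
is solitary, let $l$ be any element of $H_j\setminus\{i\}$, which is nonempty
by C2. In both cases $q_j\subseteq q_l$. We claim that
\begin{equation}\label{slice}
|E[\xi_l(v-\theta_i)]|\le\pi\eta,\qquad
|E[\xi_l(v-\theta_i)\theta_t]|\le\pi\eta\quad\text{for }t\notin\{i,j,l\}.
\end{equation}

\emph{Case 1: $j$ is not solitary.} Replace $u_j$ by $g_j$ in \eqref{pop}, at
a cost of $\sqrt\eps/2$, and divide by $\delta_j$. The resulting bound is
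$2\sqrt\eps/\delta\le\pi\eta$.

\emph{Case 2: $j$ is solitary.} Whatever the value of $u_j$,
\[
(\theta_j-u_j)(\theta_l-g_l)=(c_j-u_j)\delta_l\xi_l .
\]
The constant on the right is at least $\delta^2\pi/2$ by
Proposition~\ref{PropG}. Combine \eqref{pop} for $T=\{l\}$ and
$T=\varnothing$, and then for $T=\{l,t\}$ and $T=\{t\}$. The resulting bound
is $6\sqrt\eps/(\delta^2\pi)\le\pi\eta$. This proves \eqref{slice}.

We next show that $q_i\subseteq q_l$. Suppose that $b\in q_i\setminus q_l$. If
$i\ne b$, let $t$ be item $b$. If $i=b$, let $t$ be any item of $H_b$. Then
$t\ne i$, the items $i$ and $t$ are comparable, and both require $b$. Neither
$j$ nor $l$ requires $b$, so $t\notin\{j,l\}$. By Lemma~\ref{LemDet} and
C5$(2)$,
\[
\Gamma(\xi_l;\theta_i,\theta_t)\ge\delta^2\,
\Pr(\xi_l=\xi_i=\xi_t=1)\,\Pr(\xi_l=1,A_b=0)\ge\delta^2\pi^2 .
\]
But \eqref{slice} gives
\[
|\Gamma(\xi_l;\theta_i,\theta_t)|=|\Gamma(\xi_l;v-\theta_i,\theta_t)|\le2\pi\eta,
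\]
which contradicts \eqref{eta}. Hence $q_i\subseteq q_l$. This completes (a).
It also proves (b), since the cases $i=j$ and $l=i$ of (b) are trivial.

Finally, $\theta_i=c_i$ when $\xi_l=1$, and $\Pr(\xi_l=1)\ge\pi$. The first
bound in \eqref{slice} therefore gives $|v-c_i|\le\eta$. Replacing $v$ by
$c_i$ in \eqref{pop} gives the bound $\frac32\sqrt\eps+\eta\le2\eta$, and (c)
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropP}]
Since $d\ge2$, Propositions~\ref{PropG} and~\ref{PropF} apply. Condition
\eqref{epsd} reads
\begin{equation}\label{tau}
\tau\le(\delta/4)^{2d}\pi^2 .
\end{equation}

\emph{Step 1: accuracy of $Z$.} Put $u_y^*=u_y$ if $y$ is solitary and
$u_y^*=g_y$ otherwise. Define
\[
Z^*(S,T)=E\Bigl[\prod_{y\in S}(\theta_y-u_y^*)\prod_{i\in T}(c_i-\theta_i)\Bigr].
\]
We have $|u_y-u^*_y|\le\eta$, and $|v_i-c_i|\le\eta$ whenever $v_i$ is
defined. For $|S|+|T|\le2d$, Lemma~\ref{LemMom} and \eqref{tau} give
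\begin{equation}\label{Zerr}
|Z(S,T)-Z^*(S,T)|\le4^d\eps+2d\eta\le\frac{3\cdot4^d\tau^3}{(\delta\pi)^2}\le\tau^2 .
\end{equation}

\emph{Step 2: the blocks.} We record four facts.
\begin{itemize}
\item[(i)] The nonsolitary members of a block have the same row of $Q$. This
is immediate from Proposition~\ref{PropF}(a).
\item[(ii)] If $j$ is pure and not solitary, then both $F_j$ and the block of
$j$ equal the set of all pure items of its attribute. This also follows from
Proposition~\ref{PropF}(a).
\item[(iii)] A block has at most one solitary member. If $j$ and $j'$ were
two, Proposition~\ref{PropF}(b) would give $H_j\subseteq H_{j'}$ and
$H_{j'}\subseteq H_j$, contrary to C3.
\item[(iv)] If $i$ is composite, $b$ is pure and $q_b\subseteq q_i$, then
$F_b\subseteq F_i$. For nonsolitary $b$ this follows from
Proposition~\ref{PropF}(a). For solitary $b$ we have $i\in H_b$, and part (b)
applies as well.
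\end{itemize}
By (ii) and (iii), two pure items lie in the same block exactly when they
have the same attribute. It is therefore enough to prove the following
statement by induction over the blocks:
\begin{quote}
$|B|\le d$; if the block contains a pure item, then one of its pure items is
added to $P$; otherwise nothing is added.
\end{quote}

Consider a block $C$, and suppose that the statement holds for all earlier
blocks. Then $B$ consists of pure items with distinct attributes, so
$|B|=|q(B)|\le k\le\bar k$.

Suppose that $C$ contains a composite item $i$. By (iv), the pure items of
each attribute in $q_i$ lie in an earlier block or in $C$. By (ii), a pure
item in $C$ is solitary. Consequently,
\begin{equation}\label{qB}
q(B)=\begin{cases}
q_i&\text{if $C$ has no solitary member,}\\
q_i\setminus\{j\}&\text{if $C$ has the solitary member $j$.}
\end{cases}
\end{equation}
In the second case, $j\in q_i$ because $j\in F_i$. In both cases
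$1\le|B|\le d$.

Thus, if $B=\varnothing$, all members of $C$ are pure and the procedure acts
correctly. Assume from now on that $B\ne\varnothing$. By (ii), each member of
$C$ is then composite or solitary. It remains to show that composite members
do not pass and that a solitary member does.

\emph{Step 3: a composite item $j\in C$ does not pass.} This step holds for
every $S\in\mathcal S_j$, including sets that contain solitary items.

If $|C|\ge2$ and $i\in C\setminus\{j\}$, then $q_i\subseteq q_j$. Hence
$Z^*(S\cup\{j\},\{i\})=0$. Since $|S|+2\le2d$, the bound \eqref{Zerr} shows
that \eqref{testII} fails.

If $C=\{j\}$, then $\xi_j=\prod_{b\in B}\xi_b$ by \eqref{qB}.
Inclusion--exclusion gives
\[
c_j-\theta_j=\delta_j\sum_{\varnothing\ne T\subseteq B}(-1)^{|T|+1}
\prod_{b\in T}\frac{c_b-\theta_b}{\delta_b}.
\]
Suppose that the first inequality in \eqref{testI} holds. Then
$|Z^*(S,T)|\le2\tau^2$ for all nonempty $T\subseteq B$. Therefore
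\[
|Z(S,\{j\})|\le\tau^2+2\tau^2(2/\delta)^d\le\tau
\]
by \eqref{tau}, and the second inequality in \eqref{testI} fails.

\emph{Step 4: a solitary item $j\in C$ passes.} Choose $l\in H_j$. Then
$j\in F_l$, so $v_j$ is defined. By Proposition~\ref{PropF}(b),
$q(B)\subseteq q_l$. Also $j\notin q(B)$, because $j$ is the only pure item of
its attribute. Hence $|B|\le d-1$.

We claim that each $Y_b$, $b\in B$, contains a nonsolitary item. If $b$ is
not solitary, take another pure item of the same attribute. It is not in $P$,
and it belongs to $Y_b$ by (ii). If $b$ is solitary, then $H_j\subseteq H_b$
by Proposition~\ref{PropF}(b), and the inclusion is strict by C3. Any
$y\in H_b\setminus H_j$ is composite, requires attribute $b$ and does not
require attribute $j$. So $y\in Y_b$ by Proposition~\ref{PropF}(a).

Consider the run that rejects each solitary item it meets and accepts each
nonsolitary one. No item is rejected twice, so this run makes at most
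$k\le\bar k$ rejections. By the claim, it does not fail. It produces a set
$S\in\mathcal S_j$ of at most $d-1$ nonsolitary items. By the definition of
$Y_b$ and Proposition~\ref{PropF}(a),
\[
q(S)\supseteq q(B),\qquad j\notin q(S),\qquad
\prod_{y\in S}(\theta_y-u^*_y)=\mathbf 1(\mathbf A\supseteq q(S))\prod_{y\in S}\delta_y .
\]
By C4 and C5$(d)$,
\[
\omega:=\Pr(\mathbf A\supseteq q(S),\,A_j=0)\prod_{y\in S}\delta_y\ge\delta^{d-1}\pi .
\]

\emph{Case 1: $C=\{j\}$.} Here $Z^*(S,T)=0$ for every nonempty
$T\subseteq B$, while
\[
Z^*(S,\{j\})=\delta_j\omega\ge\delta^d\pi>2\tau .
\]
By \eqref{Zerr}, both inequalities in \eqref{testI} hold.

\emph{Case 2: $C$ contains another item $i$.} This item is composite by (ii)
and (iii), and it requires $j$ and some other attribute. Hence
$E[(\theta_j-g_j)(c_i-\theta_i)]\ge\delta^2\pi$ by C4 and C5$(d)$. Since
$i\in F_j$, Proposition~\ref{PropF}(c) gives
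$|E[(\theta_j-u_j)(c_i-\theta_i)]|\le2\eta$. It follows from
Lemma~\ref{LemMom} and \eqref{eta} that
\[
|u_j-g_j|\ge\delta^2\pi-2\eta\ge\delta^2\pi/2 .
\]
By \eqref{qB}, we have $c_i-\theta_i=\delta_i(1-A_j)$ on the event
$\mathbf A\supseteq q(S)$. Therefore
\[
|Z^*(S\cup\{j\},\{i\})|=|g_j-u_j|\,\delta_i\,\omega
\ge\delta^{d+2}\pi^2/2>2\tau,
\]
where the last step uses \eqref{tau} and $d\ge2$. By \eqref{Zerr}, the
inequality \eqref{testII} holds.

Thus $j$ passes in both cases, and the induction is complete.
\end{proof}

\end{document}
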